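# Asymptotically Tight Relocation Bounds for Grid-Based Storage under Large Retrieval Perturbations

Claude

*Autonomous unpublished manuscript*

```
        (a)                     (b)                    (c)
                                                 S | 16 17 18
####.########.####      #.##.##.##.##.##.#       S |  7  8  9  *
####.########.####      #.##.##.##.##.##.#       S | 13 14 15
####.########.####      #.##.##.##.##.##.#       S |  4  5  6  *
####.########.####      #.##.##.##.##.##.#       S | 10 11 12
..................      ..................       S |  1  2  3  *
```

*Figure 1: The two mechanisms of the strategy, shown schematically. (a) Cells freed by early retrievals are gathered into aisles (dots). (b) As more cells become free, the aisles are dug again, closer together. (c) Farther back, rows are interleaved in three lanes, here for $k=6$. Once the loads in column S and in the starred rows are moved aside, every other load finds the row below it empty when it is requested.*

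## Abstract

This paper studies how many relocations an uncertain retrieval order costs in dense grid-based storage. In the model of Geft, Zhang, Yu, and Bekris, $n$ labeled loads are stored in a grid with $r$ rows and $c$ columns that is open on one side. Two loads may leave out of order if their planned positions differ by at most $k$. Relocations are known to be avoidable when $c\ge 3k+3$. We treat the range $c\le k<n$, assuming $c\ge32$ and either $r\le c$ or $k\le c^2-6c$. For a full grid and every arrival sequence, the optimal worst-case number of relocations is

$$r+\frac k2\ln\frac kc\ \pm\ O\!\left(k+\frac nk\right).$$

This is asymptotically exact as $k/c\to\infty$, and a polynomial-time strategy attains it. When $r\le c$, the strategy needs no knowledge of the arrival order. The formula extends to grids with spare cells. For $k\ge2c$, we also show that $\Theta(r+k)$ spare cells are necessary and sufficient to eliminate relocations.

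## Introduction

Distribution centers, container yards, and automated garages often receive a set of uniform *loads* and later release them in a different order. Removing aisles saves space, but a requested load may then be buried, and the loads in its way must be *relocated*. The number of relocations depends on how well the retrieval order can be predicted.

Consider an $r\times c$ grid that is accessible from its bottom side. If the arrival and departure sequences are known, three columns suffice to fill and empty the grid without relocations (Geft, Bekris, and Yu 2025). Geft et al. (2026) introduced uncertainty through *$k$-bounded perturbations* of the departure sequence and posed the problem of minimizing relocations. They showed that $3k+3$ columns suffice, and $2k+3$ can be necessary, to avoid them. For larger $k$ they gave a greedy strategy and evaluated it experimentally up to $k=c$.

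A facility's width is fixed when it is built, whereas the error in its forecasts is not. We therefore ask: *how many relocations are needed once the uncertainty exceeds the width?*

**Contribution.** Assume $c\ge32$, $c\le k<n$, and either $r\le c$ or $k\le c^2-6c$. With $s=rc-n$ spare cells, we prove that the optimal worst-case number of relocations is

$$(r-s)_+ +\frac k2\ln\Bigl(1+\frac{k}{c+s}\Bigr)\pm O\Bigl(k+\frac{rc}k\Bigr),$$

where $a_+=\max(a,0)$. At full capacity both leading constants are exact as $k/c\to\infty$. The cost then consists of a start-up charge, independent of the depth, and one relocation per row. On a full square grid it ranges from $\Theta(\sqrt n)$ at $k=2c$ to $\frac14n\ln n\pm O(n)$ when nothing is known about the retrieval order.

**Lower bounds.** While few cells are empty, some load that may be requested next is far from all of them. Later, an adversary can prevent retrievals from opening more than one new row per $k+1$ requests. We show that these two costs add up, for every arrival sequence.

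**Storage and retrieval strategy.** The matching strategy stores all loads without relocations. It turns the first freed cells into aisles and repeatedly digs these again at a finer spacing. The remaining loads are arranged so that few relocations let them leave on request (Figure 1).

**Extensions.** At full capacity and under the same assumptions, the formula also holds for an unknown arrival order if $r\le c$. If $r\le k$ and consecutive batches of $k+1$ loads are shuffled at random, the coefficient $1/2$ becomes $1/4$. Finally, for $k\ge2c$, zero relocations require and are achieved with $\Theta(r+k)$ spare cells.

The results are asymptotic, and the constants in the error terms have not been optimized.

## Related Work

The closest works are the two papers above. Our storage rule alternates between loads that arrive last and loads that depart first, an idea of Geft, Bekris, and Yu (2025). Our lanes are a coarse version of the residue classes of Geft et al. (2026), and our first few retrievals use a variant of their baseline BaseR. Zhang et al. (2026) execute relocation-free arrangements with multiple robots. To our knowledge, no earlier work determines even the order of growth of the optimal relocation count for $k\ge 2c$.

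Gue (2006) showed that a layout with connected free space, in which every load is at most $d$ deep, has density at most $2d/(2d+1)$. Geft, Bekris, and Yu (2025) combined this bound with evenly spaced aisles to relate density to the cost of a single unannounced retrieval. Lemma 1 is a version of Gue's bound that allows disconnected free space, and our combs are such aisle layouts. The new difficulty is to stay near this bound while the density changes, at a lower-order cost.

Puzzle-based storage (Gue and Kim 2007) studies retrieval by sliding loads into a few empty cells. For stacks, relocation minimization is NP-hard (Caserta, Schwarze, and Voß 2012), and online and batch-wise stochastic versions have been studied (Zehendner, Feillet, and Jaillet 2017; Galle et al. 2018). Stacks offer no lateral access, on which our strategy depends.

## Problem Definition

The storage area $W$ has rows $1,\dots,r$, numbered from the bottom, and columns $1,\dots,c$. Row $0$ is the *I/O row*, which lies outside $W$ and may hold loads temporarily. Each cell holds at most one load. There are $n=rc-s$ loads, labeled $1,\dots,n$ in their planned departure order.

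**Load movement.** An action moves one load through horizontally or vertically adjacent empty cells. A *storage* brings it from the I/O row into $W$. A *retrieval* brings it to the I/O row and removes it. A *relocation* moves it to another cell of $W$ or of the I/O row, and is allowed at any time.

Our strategies obey the *access rule*: a load in $W$ is picked up only if the robot can reach it from the I/O row through empty cells. The lower bounds do not use this rule, so the theorems also hold for robots that travel beneath loads.

**Definition 1.** A permutation of $(1,\dots,n)$ is a *$k$-bounded perturbation* if $j-i\le k$ whenever $j$ precedes a smaller label $i$.

**Problem 1 (R-StoRMR, worst-case form).** Store the loads in a given arrival order $A$. Then retrieve them according to a $k$-bounded perturbation that is revealed one request at a time. Let $R=R(r,c,k,A)$ be the minimum, over deterministic strategies, of the worst-case total number of relocations.

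Throughout, let $\Lambda=\ln\bigl(1+k/(c+s)\bigr)$. All implied constants are absolute. The main theorem assumes

$$c\ge32,\qquad c\le k<n,\qquad\text{and either } r\le c \text{ or } k\le c^2-6c. \tag{$\star$}$$

In either case $k\le c^2$.

**Theorem 1.** *Under $(\star)$, for every arrival sequence $A$,*
$$R=(r-s)_++\tfrac k2\Lambda\pm O(k+rc/k).$$

**Corollary 1.** *Assume $(\star)$ and $s=0$. For every $A$:*

1. *$R=(1+o(1))\bigl(r+\frac k2\ln\frac kc\bigr)$ as $k/c\to\infty$.*
2. *$R=\Theta\bigl(r+k\ln\frac kc\bigr)$ whenever $k\ge2c$.*
3. *If $r\le c$ and the retrieval order is arbitrary, that is, $k=n-1$, then $R=\frac n2\ln r\pm O(n)$.*

**Remark 1.** At full capacity and under the access rule, the last condition in $(\star)$ is nearly necessary. Between storage and the first retrieval only $c$ cells are empty, counting the I/O row, so no load above row $c$ can be picked up. If $c^2+c\le k<n$, one of the loads $1,\dots,k+1$ lies above row $c$. It may be requested first, and then no solution exists.

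## Analysis of Unavoidable Relocations

### Preliminary analysis

During retrieval, *time $t$* means that exactly $t$ loads have left. Cut $1,\dots,n$ into consecutive *batches* of $k+1$ labels, the last possibly shorter. Definition 1 gives the following.

**Observation 1.** When load $x$ is requested, all labels up to $x-k-1$ have left. In particular, the request at time $t$ has label at most $t+k+1$. Conversely, requesting the batches in order, each in an arbitrary internal order, is a $k$-bounded perturbation.

The *depth* $\delta(v)$ of a cell $v$ is the minimum number of occupied cells of $W$ on a path from row $0$ to $v$, including $v$ itself. The depth of a load is that of its cell.

**Lemma 1 (Few loads are shallow).** *If $W$ has $E$ empty cells, then for every integer $d\ge1$ at most $d(c+2E)$ loads in $W$ have depth at most $d$.*

*Proof.* Call a cell *free* if it is empty or lies in row $0$. Let $B(u,\rho)$ be the $\ell_1$-ball of radius $\rho$ about $u$ in $\mathbb Z^2$. For a free cell $u$ with $\delta(u)\le d$, put $B_u=B(u,d-\delta(u))$.

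If $u$ is the last free cell on an optimal path to $v$, then $\delta(v)\ge\delta(u)+\|u-v\|_1$. Hence the balls $B_u$ cover all cells of depth at most $d$. Those centered in row $0$ cover at most $dc$ cells of $W$.

Suppose $W$ has $q$ empty cells of depth at most $d$. Add their balls in order of depth, breaking ties by the length of a shortest optimal path. Consider one such cell $v$ and such a path. Let $p$ be the predecessor of $v$ on the path, and let $u$ be the last free cell before $v$. Then
$$\delta(v)\ge\delta(u)+\|u-p\|_1.$$
Either $\delta(u)<\delta(v)$, or $u=p$ has the same depth and a shorter optimal path. So $B_u$ has already been added.

With $\rho=d-\delta(v)$, the inequality gives $B(p,\rho)\subseteq B_u$. Since $p$ and $v$ are adjacent, $B(v,\rho)\setminus B(p,\rho)$ has $2\rho+1\le2d+1$ points. Thus at most $dc+(2d+1)q$ cells of $W$ have depth at most $d$. Of these, $q$ are empty, and $q\le E$. ∎

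Set $b(x)=\delta(x)-1$ for a load in $W$, and $b(x)=0$ for a load on the I/O row. If $x$ is requested, at least $b(x)$ relocations occur before it leaves. Indeed, its moves together trace a walk to row $0$, and every other load on that walk at the moment of the request must be relocated.

At time $t$, the area $W$ has at most $s+t+c$ empty cells. Put $L_t=3c+2s+2t$. If $b_{(i)}$ is the $i$th smallest value of $b$ in any set of loads, Lemma 1 gives $i\le c+(b_{(i)}+1)L_t$. That is,

$$b_{(i)}\ge\frac{i-c}{L_t}-1. \tag{1}$$

Comparison with an integral also gives

$$\sum_{t=0}^{k}\frac{k}{L_t}\ \ge\ \frac k2\ln\Bigl(1+\frac{2k}{3c+2s}\Bigr)\ \ge\ \frac k2\Bigl(\Lambda-\ln\frac32\Bigr). \tag{2}$$

**Lemma 2 (Rows must be opened).** *Suppose that storage or a batch has just ended, $W$ has $E$ empty cells, and $q$ batches remain. An adversary can force at least $r-E-q$ further relocations.*

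*Proof.* From this moment on, permanently mark every row of $W$ that contains an empty cell. At most $E$ rows are marked initially, and all $r$ are marked at the end. Each action marks at most one new row.

The adversary begins each batch by requesting one of its currently highest loads, say in row $y$. When this load has left, rows $1,\dots,y$ are all marked. Each other load of the batch either stays in a row at most $y$ or is relocated to a cell that was empty. In neither case can its retrieval mark a new row. So retrievals mark at most $q$ rows, and relocations must mark the rest. ∎

### Bounds on the required number of relocations

**Theorem 2 (Lower bound).** *For all $r,c$, all $1\le k<n$, and every $A$:*

- *(a) $R\ge\frac k2\Lambda-2(k+1)+\bigl(r-s-\frac n{k+1}-k-c-1\bigr)_+$.*
- *(b) $R\ge r-s-\lceil n/(k+1)\rceil$.*
- *(c) $R>(k-c-2s)/6$.*

*Proof.* The strategy is deterministic, so the adversary may choose each request after seeing the configuration.

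(a) At each time $t\le k$, request a remaining load of the first batch with largest $b$. By (1) with $i=k+1-t$, this forces at least $k/L_t-3/2$ relocations. By (2), the first batch costs at least $\frac k2\Lambda-2(k+1)$. Then apply Lemma 2 with $E\le s+k+1+c$ and $q\le n/(k+1)$. The two counts concern disjoint sets of actions.

(b) Suppose that $p$ loads are on the I/O row when storage ends. Each has been relocated, and $E=s+p$. Apply Lemma 2.

(c) Suppose $R\le\rho=(k-c-2s)/6$, and consider an optimal strategy. It never has more than $\rho$ loads on the I/O row. At a time $t\le\rho$, Lemma 1 with $d=1$ bounds the number of loads with $b=0$ by
$$\rho+c+2(s+t+\rho)\le k-t.$$
So some remaining load of the first batch has $b\ge1$. The adversary thus forces $\lfloor\rho\rfloor+1>\rho$ relocations, a contradiction. ∎

## Finding a Storage Arrangement

Assume $(\star)$. We first treat full capacity, $s=0$; spare cells are added in the proof of Theorem 3. Define
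$$m=\Bigl\lceil\frac k{c-1}\Bigr\rceil+1\ge3,\qquad g=\bigl\lfloor\sqrt{c/8}\bigr\rfloor\ge2.$$
Then
$$(m-1)(c-1)\ge k,\qquad m(c-1)\le k+2c\le3k. \tag{3}$$

**Front zone.** If $r<11m$, let $h=r$. Otherwise choose $h\equiv r\pmod m$ with $10m\le h<11m$. Rows $1,\dots,h$ form the *front zone*. Since $c\ge32$,
$$hc\le35k,\qquad h\le0.36k+22. \tag{4}$$

**Bands.** Set $y_{-1}=y_0=h$ and $y_i=\min(r,\,y_{i-1}+mg^i)$. Let $I\ge0$ be the first index with $y_I=r$. For $1\le i\le I$, *band $i$* consists of rows $y_{i-1}+1,\dots,y_i$. Since $c<8(g+1)^2\le g^7$,
$$I\le1+7\log_c r. \tag{5}$$

**Lanes.** The height of each band is a multiple of $m$. Split it into $m$ equal *lanes* of consecutive rows. The lowest row of a lane is its *aisle row*. The band's *filling order* lists the first rows of all lanes from bottom to top, then their second rows, and so on. Thus a non-aisle row comes exactly $m$ places after the row directly below it, as in Figure 1(c).

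Column $1$ is the *spine*, and all other cells of $W$ are *body* cells. A load is a spine load or a body load according to where it is stored, and it keeps this name when relocated.

> **Algorithm 1: Storage arrangement**
>
> Treat each row of the front zone, and each band, as one block. For each block, from bottom to top:
>
> 1. Going up the block's spine cells, assign to each the unassigned load that arrives last.
> 2. For each row of the block, in filling order, take the $c-1$ smallest unassigned labels. Assign them to its body cells from right to left in order of arrival.

**Lemma 3.** *The arrangement can be stored in order $A$ without relocations. It has the following properties.*

- *(P1) For $y\le h$, all labels up to $(c-1)y$ lie in rows $1,\dots,y$.*
- *(P2) Every load of band $i$ has a larger label than every body load of rows $1,\dots,y_{i-1}$.*
- *(P3) Within a band, the body loads of a row have smaller labels than those of all rows later in the filling order.*

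*Proof.* Carry each load up the spine and then rightward along its row. A spine load arrives later than every load assigned after it. Within the body of a row, loads farther left arrive later. So the path is empty when it is needed. The three properties hold because each body row receives the smallest labels still unassigned. ∎

## Solving the Relocation Problem

### Moving the empty cells

Call a set $F\subseteq W$ *rooted* if its union with the I/O row is connected. A configuration is *tidy* if the I/O row is empty and the empty cells of $W$ form a rooted set. The next lemma uses the familiar fact that deleting a farthest vertex preserves connectivity.

**Lemma 4 (Digging).** *Consider a tidy configuration with $t$ empty cells in $W$. Let $F\subseteq F'$ be rooted sets such that all cells of $F$ are empty and $|F'|\le t$. Then $F'$ can be emptied with at most $|F'\setminus F|$ relocations. Each takes a load from $F'$ to an empty cell of $W$ and preserves tidiness.*

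*Proof.* Add the cells of $F'\setminus F$ to $F$ one at a time, keeping $F$ rooted. Suppose the next cell $v$ is occupied. Since $|F|<t$, some empty cell of $W$ lies outside $F$. Choose such a cell $u$ that is farthest from $F$ and the I/O row, measuring distance through empty cells.

The cell $v$ is adjacent to the connected empty region, so its load can be reached and moved to $u$. No other empty cell needs $u$ on a shortest path to $F$ and the I/O row. Hence the configuration stays tidy. ∎

In particular, a corridor to a requested load costs at most one relocation per cell, and nothing has to be put back afterward.

### Retrieval from the front zone

Let $J=\lceil\sqrt{k/c}\,\rceil$ and
$$t_j=\Bigl\lceil\frac k{2j^2}\Bigr\rceil+4c\quad(1\le j\le J),\qquad Y(t)=\min\Bigl(h,\Bigl\lceil\frac{k+t}{c-1}\Bigr\rceil\Bigr).$$
Note that $t_J\le5c$. Since $J\le2\sqrt{k/c}$ and $k\le c^2$, every $j\le J$ satisfies
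$$j^2\le4c\le16k/j^2. \tag{6}$$

For $t\le t_1$, every load requested before time $t$ was stored in rows $1,\dots,Y(t)$. This follows from Observation 1 and (P1), because either $h=r$ or $(c-1)h\ge10m(c-1)\ge k+t_1$.

The strategy works in phases. Each phase has a *zone*, consisting of the lowest rows of $W$, and the zones never shrink. No load above the current zone is moved, so all empty cells of $W$ lie in the zone. Phases containing no request are skipped.

**Initial phase ($t<t_J$).** The zone has $Y(t_J)$ rows. By $(\star)$, either $r\le c$ or $k+5c\le c(c-1)$, so $Y(t_J)\le c$.

To serve a request, move the at most $c-1$ loads below the target onto the I/O row. Fill that row from its ends inward, keeping the cell under the target's column empty. Retrieve the target. Then return the moved loads in reverse order, each one cell higher than before.

The empty cells of each column remain at its bottom, so the configuration is tidy after every request. This phase costs at most $2t_JY(t_J)=O(k)$ relocations.

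**Phases $j=J,J-1,\dots,1$.** For $j\ge2$, phase $j$ covers the times $t_j\le t<t_{j-1}$. Its zone has $Y_j=Y(t_{j-1})$ rows, and we set $d_j=(j+1)^2$. Phase $1$ starts at time $t_1$ and lasts until a load above the front zone is requested or all loads have left. It uses $Y_1=h$ and $d_1=125$.

Split the columns into $\lceil c/(2d_j+1)\rceil$ intervals of at most $2d_j+1$ columns. The *comb* $F_j$ consists of a middle column of each interval, restricted to the zone.

> **Algorithm 2: Phase $j$**
>
> 1. Before the first request, empty $F_j$ by Lemma 4.
> 2. For each request $x$, let $P$ be the cells of its row strictly between $x$ and the middle column of its interval. Apply Lemma 4 with $F=F_j$ and $F'=F_j\cup P$. Then retrieve $x$.

**Lemma 5.** *Algorithm 2 is feasible and preserves tidiness. Phase $j\ge2$ costs at most $k/j+O(k/j^2)$ relocations, and phase $1$ costs $O(k)$.*

*Proof.* **Correctness.** Every target lies in the zone. It is not moved during digging, and its cell is adjacent to $F'$, so its retrieval preserves tidiness. There are at least $t_j$ empty cells and $|P|\le c$. It therefore suffices to show that $|F_j|\le t_j-c$.

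For $j=1$, (4) gives $|F_1|\le hc/251+h\le k/2+22\le t_1-c$.

For $j\ge2$, the bound $k\le c^2$ gives $Y_j\le(k+t_1)/(c-1)+1\le2c$. Hence
$$cY_j=(c-1)Y_j+Y_j\le k+\frac{k}{2(j-1)^2}+7c. \tag{7}$$
Using $1+\frac1{2(j-1)^2}\le\bigl(1+\frac1j\bigr)^2$, we obtain
$$|F_j|\le\frac{cY_j}{2(j+1)^2}+Y_j\le\frac k{2j^2}+\frac{7c}{18}+2c\le t_j-c.$$

**Cost.** Digging the comb costs at most $t_j$, and each request costs less than $d_j$. For $j\ge2$ there are at most
$$t_{j-1}-t_j\le k/j^3+O(k/j^4)+1$$
requests. The total is at most $k/j+O(k/j^2+j^2+c)$, which is $k/j+O(k/j^2)$ by (6). Phase $1$ has at most $hc\le35k$ requests, each of constant cost. ∎

The square spacings $d_j$ are what keep the rebuilding cost at $O(k)$. A new comb for every integer spacing would add a second logarithmic term to our bound.

### Retrieval from the bands

The *road* consists of the spine and all odd rows. Every other cell of $W$ is a *parking cell* and has a road cell directly below it. Rows $1,\dots,y$ contain $(c-1)\lfloor y/2\rfloor$ parking cells. We claim that
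$$y_i+2m(c-1)\le(c-1)\lfloor y_{i-2}/2\rfloor\qquad(1\le i\le I). \tag{8}$$

Put $y=y_{i-2}$. Then $y\ge10m\ge30$ and $y\ge mg^{\max(i-2,0)}$, so
$$y_i\le(1+g+g^2)y\le2g^2y\le cy/4.$$
The left side of (8) is therefore at most $(\frac8{31}+\frac15)(c-1)y$. The right side is at least $\frac{29}{60}(c-1)y$, which is larger.

**Lemma 6.** *All requests after phase $1$ can be served with one relocation per spine load of the bands, plus at most $35k+3kI$ further relocations.*

*Proof.* **Algorithm.** *Open* band $i$ when a load stored in it is first requested. If $i=1$, begin by emptying the road of the front zone with Lemma 4. For every $i$, remove the band's spine loads from bottom to top, and then the loads of each of its aisle rows from left to right. Move each to an empty parking cell in rows $1,\dots,y_{i-2}$. No other relocations are made, so (3) and (4) give the stated cost.

**Correctness.** Let $x$ be the request that opens band $i$.

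If $i=1$, Observation 1 and (P2) show that at most $k$ body loads of the front zone remain. The front zone thus holds at most $k+h$ loads, which by (8) is at most its number of parking cells. So it has at least as many empty cells as road cells, and Lemma 4 applies.

If $i\ge2$, band $i-1$ has at least $m(c-1)\ge k+1$ body loads, all smaller than $x$. The smallest is at most $x-k-1$, so it and all smaller labels have left. Hence band $i-1$ is already open. By (P2), all body loads stored in rows $1,\dots,y_{i-2}$ have also left.

We maintain the following invariant while $i$ is the last opened band. Each remaining load that was stored in rows $1,\dots,y_i$ is either

- on a parking cell in rows $1,\dots,y_{i-2}$, or
- an unmoved body load in a non-aisle row of band $i-1$ or band $i$.

By induction and the preceding two paragraphs, when we start removing loads from band $i$, the road is empty up to row $y_{i-2}$ and the spine is empty up to row $y_{i-1}$. Each removed load can therefore reach any empty parking cell in rows $1,\dots,y_{i-2}$.

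At most $y_i$ spine loads need parking. The only other such loads come from the aisle rows of bands $i-1$ and $i$, and they number at most $2m(c-1)$. For $i=1$, the at most $k$ remaining body loads of the front zone take the place of band $i-1$ in this count. By (8) there is enough room, and the invariant holds.

It remains to check retrievals. A parked load leaves along the road. Consider a requested load $z$ that is still in a non-aisle row. The row below it is $m$ places earlier in the filling order. By (P3) and (3), at least $k$ labels separate the body loads of the two rows. So all body loads of the lower row have left, by Observation 1. Nothing is parked in this band yet. Thus $z$ can move one step down, left to the spine, and down to the I/O row. ∎

### The combined bound

**Theorem 3 (Upper bound).** *Under $(\star)$, for every $A$, a polynomial-time strategy stores all loads without relocations and retrieves them with at most*
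$$(r-s)_++\tfrac k2\Lambda+O(k+k\log_c r)$$
*relocations.*

*Proof.* For $s=0$, add the costs of the initial phase, Lemma 5, and Lemma 6, and use (5) and $\sum_{j=2}^Jk/j\le\frac k2\ln\frac kc+O(k)$. The strategy needs only sorting and breadth-first searches.

For $s>0$, let $s_1=\min(s,k)$ if this number is at least $6c$, and let $s_1=0$ otherwise. Add $s_1$ *early dummies*, with labels before all real loads, and $s-s_1$ *late dummies*, with labels after them. Relabel accordingly. Append the late dummies and then the early dummies to $A$. Apply Algorithm 1 to this full instance, but store only the real loads. During retrieval, plan as if the late dummies were present and omit their moves.

**The front zone.** If $s_1=0$, then $s<6c$ or $k<6c$. So $\ln(k/c)\le\Lambda+\ln7$, and the previous estimate suffices.

Otherwise, regard the early dummies as already retrieved. They are last in the arrival order, so their cells form a rooted set. Their labels are at most $k$, so these cells lie in every zone. We thus have a tidy configuration at time $s_1\ge t_J$, and we start Algorithm 2 with the phase containing that time.

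A phase $j\ge2$ is then run only if $t_{j-1}>s_1$. This implies
$$\frac{k}{2(j-1)^2}>s_1-4c\ge\frac{c+s_1}4.$$
By Lemma 5, the phases cost at most $k\ln\bigl(1+\sqrt{2k/(c+s_1)}\bigr)+O(k)$ in total. This is at most $\frac k2\Lambda+O(k)$, both when $s_1=s$ and when $s_1=k$.

**The spine.** Suppose some spine cell receives a real load. All late dummies arrive after that load, so they were assigned earlier. None went to a body cell, since a smaller label was still unassigned. Hence the spine holds at most $(r-s+s_1)_+\le(r-s)_++k$ real loads. Lemma 6 completes the proof. ∎

*Proof of Theorem 1.* Theorem 2(a) gives the lower bound. For the upper bound it suffices to check that $k\log_c r=O(k+rc/k)$. This is immediate for $r\le c^4$. For $r>c^4$ we have $rc/k\ge kr/c^3\ge k\log_c r$. ∎

*Proof of Corollary 1.* For $s=0$ we have $\Lambda=\ln(k/c)+O(1)$. Parts 1 and 3, and the upper bound in part 2, follow from Theorem 1. For $k\ge2c$, Theorem 2 gives $R\ge\lfloor r/2\rfloor$, $R>k/12$, and $R\ge\frac k2\Lambda-2(k+1)$. Together these give the lower bound in part 2. ∎

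## Extensions

### Unknown arrival order

Theorem 2 holds even for the most favorable arrival sequence. On full grids that are no deeper than they are wide, the upper bound holds without seeing that sequence in advance.

**Theorem 4.** *Assume $(\star)$, $s=0$, and $r\le c$. Suppose the arrival order is unknown, and each label is revealed when its load arrives. The optimal worst-case number of relocations is still $\frac k2\ln\frac kc\pm O(k)$.*

*Proof.* Run Algorithm 1 on the nominal arrival order $(1,\dots,n)$. The spine receives the $r$ largest labels, and the top row is filled last. Consequently, (P1)–(P3) survive any permutation within the body of a row, within the whole top row, or within the lowest $r-1$ spine cells. The retrieval strategy uses no other property of the arrangement.

If an arriving load is assigned to a body cell or to the top row, carry it through the spine to the rightmost empty cell of its row. Store each of the other $r-1\le c-1$ loads in the lowest spine cell, and relocate it at once to the rightmost empty cell of the I/O row. The entrance to the spine stays clear. After the last arrival, move these loads into the spine, leftmost first, filling it from the top down.

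This adds $2(r-1)\le2k$ relocations to the bound of Theorem 3. The lower bound is Theorem 2(a). ∎

### Randomly shuffled batches

The logarithmic term persists when the requests are random.

**Theorem 5.** *Assume $(\star)$, $s=0$, and $r\le k$. Suppose the batches are requested in order, each in an independent uniformly random internal order. For every $A$, the minimum expected number of relocations is $\frac k4\ln\frac kc\pm O(k)$, even if strategies may be randomized.*

*Proof.* At time $t\le k$, given the history, the request is uniform among $k+1-t$ loads. Averaging (1) over $i=1,\dots,k+1-t$ shows that its expected cost is at least $k/(2L_t)-4/3$. The lower bound follows from (2).

For the upper bound, use the strategy of Theorem 3. Since $r\le k\le c^2$, everything except the requests of phases $j\ge2$ costs $O(k)$. If $k\le20c$, those requests also cost $O(k)$. Otherwise they all occur at times $t\le0.7k$, within the first batch.

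In an interval of $\ell\le2d_j+1$ columns, the distances to a middle column sum to at most $\ell^2/4\le\ell(2d_j+1)/4$. All $k+1-t$ candidates lie in the zone. The expected cost of a request in phase $j$ is therefore at most
$$\frac{cY_j}{k+1-t}\cdot\frac{2d_j+1}4\le\frac{d_j}2\bigl(1+O(j^{-2})\bigr),$$
by (6), (7), and $t\le\min(0.7k,t_{j-1})$. As in Lemma 5, the phase costs at most $k/(2j)+O(k/j^2)$ in expectation. Summing over $j\le J$ proves the bound. ∎

### Spare cells that eliminate relocations

**Theorem 6.** *Let $c\ge2$ and $2c\le k<n$. If $R=0$ for some arrival sequence, then $s>k/4$ and $s\ge\lfloor r/2\rfloor$. If $s\ge r+k+2c$, then relocations can always be avoided, even with an unknown arrival order.*

*Proof.* Necessity follows from Theorem 2(b) and (c).

For sufficiency, define $m$ as before. By (3), $n\le(r-m)(c-1)$. Cut the labels into consecutive groups $G_1,G_2,\dots$ of size $c-1$, the last possibly smaller. Leave the spine empty and form $m$ lanes. Lane $i$ consists of an empty row followed, going upward, by rows holding $G_i,G_{i+m},G_{i+2m},\dots$. This uses at most $r$ rows.

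Store each arriving load in the rightmost empty cell of its row. When a load is requested, the row below it is empty by (3) and Observation 1. It leaves through that row and the spine. ∎

## Conclusion

Under $(\star)$, and for $k$ much larger than $c$, uncertainty in a full grid costs a start-up charge of about $\frac k2\ln\frac kc$ relocations and about one further relocation per row. The matching strategy suggests two design rules: gather freed cells into aisles, and interleave the deeper rows so that departures clear the way for later loads.

Several questions remain. For bounded $k/c\ge2$ we determine the order of growth at full capacity, but not the leading constant. For $r>c$, the cost of an unknown arrival order is open. For randomized strategies on full grids with $r\le k$, against a worst-case order fixed in advance, Theorems 3 and 5 place the coefficient of $k\ln(k/c)$ between $1/4$ and $1/2$. Experiments would also be needed to find the grid sizes at which the strategy improves on greedy relocation.
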